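\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\reg}{\operatorname{Reg}}

\begin{document}

\title{The sharp gap between backward martingale maps and plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study backward martingale transport in a pseudo-Euclidean space
  with $m\ge1$ positive and $k\ge1$ negative directions. Kramkov and
  S\^{\i}rbu proved that maps and plans have the same value when the
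  input law is atomless. We determine how much can be lost when there
  are atoms. Among the laws in the unit ball whose atoms have mass at
  most $\alpha$, the largest gap between the two values is
  $\min\{(k\alpha^2)^{1/(m+1)},\alpha^{2/(m+2)}\}$, up to absolute
  constants. Uniform laws on finite sets give the lower bound. In a
  fixed dimension, we also find the exact order of the largest gap
  under a bound on the moment of order $p\ge2$. For $m\ge2$, the order
  changes at $p=(3m+\sqrt{m^2+8m})/(2m-2)$, where a logarithm appears.
  In the Rochet--Vila model with $m$ stocks, half of the gap equals the
  infimum of the insider's expected regret over pure strategies with
  efficient prices. For laws in the unit ball, the worst value of this
  infimum is of order $\alpha^{2/(m+1)}$.
\end{abstract}

\begin{description}
\item[Keywords:] martingale optimal transport, pseudo-Euclidean space,
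  purification, discrepancy, approximate equilibrium, insider trading.
\item[AMS Subject Classification (2020):] 60G42, 49Q22, 91B24.
\end{description}

\section{Introduction}

Fix a symmetric $d\times d$ matrix $S$ with $m$ positive and $k=d-m$
negative eigenvalues, and write $S(x,y):=\ip{x}{Sy}$. Given a
square-integrable random vector $Y$ in $\R^d$, the backward martingale
transport problem is to
\[
  \text{maximize}\quad \E S(X,Y)\quad\text{subject to}\quad \E(Y|X)=X.
\]
Let $P(Y)$ be the supremum over \emph{plans}, for which $X$ may use
additional randomness. Let $M(Y)$ be the supremum over \emph{maps}, for
which $X$ is a Borel function of $Y$. This paper is about the
\emph{gap}
\[
  \Delta(Y):=P(Y)-M(Y)\ge0 .
\]
The gap depends only on the law of $Y$ and vanishes if $S$ is definite.
Throughout, we assume that $m,k\ge1$ and that the eigenvalues of $S$
are $\pm1$. The latter is a normalization, achieved by replacing $Y$
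with $|S|^{1/2}Y$.

Kramkov and S\^{\i}rbu~\cite[Section~2]{KS23} proved that $\Delta(Y)=0$
if the law of $Y$ is atomless. The planar case is due to Kramkov and
Xu~\cite{KX22}, whose Example~5.2 shows that atoms can produce a
positive gap. The proofs rearrange $Y$ within small sets without
changing its law, and give no estimate when atoms are present, however
small they are. This excludes every finitely supported law, in
particular every discretization of the problem.

We find the best possible extension of the theorem of~\cite{KS23} in
terms of the mass of the largest atom. For $\alpha\in(0,1]$ and
$p\in[2,\infty]$, set
\[
  \Delta_p(\alpha):=\sup\bigl\{\Delta(Y)\ \big|\ \|Y\|_p\le1
  \text{ and }\PP(Y=y)\le\alpha\text{ for all }y\in\R^d\bigr\}.
\]
\begin{enumerate}
\item Theorem~\ref{th:bounded} shows that, up to \emph{absolute}
  constants,
  \[
    \Delta_\infty(\alpha)\asymp
    \min\bigl\{(k\alpha^2)^{\frac1{m+1}},\ \alpha^{\frac2{m+2}}\bigr\}.
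  \]
  In a fixed space, the order is thus $\alpha^{2/(m+1)}$. The exponent
  involves only the number of \emph{positive} directions. The negative
  directions contribute the factor $k^{1/(m+1)}$, whose growth stops at
  $k=\alpha^{-2/(m+2)}$.
\item Theorem~\ref{th:moments} gives the order of $\Delta_p(\alpha)$
  for finite $p\ge2$, with constants depending on $d$ and $p$. The
  exponent of $\alpha$ is the smaller of $1-2/p$ and
  $2/(m+\frac p{p-1})$. A logarithmic factor is present exactly when
  these numbers coincide.
\item Theorem~\ref{th:regret} concerns the multi-asset version
  from~\cite{KS23} of the insider model of Kyle~\cite{Kyle85} and
  Rochet and Vila~\cite{RV94}. For every square-integrable input,
  $\frac12\Delta(Y)$ is the infimum of the insider's expected regret
  over pure strategies with efficient prices. Hence the bounds in (a)
  and (b) measure how close the market can get to an equilibrium.
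\end{enumerate}

The lower bounds come from a divisibility obstruction. We place many
groups of points at well-separated sites. To cancel its negative
coordinates, each group needs \emph{half} of certain atoms. A plan
splits these atoms. A map must either leave the groups unbalanced or
merge different sites. For the upper bounds, we replace a plan by one
with finitely many values and then round it. In a fixed dimension and
with $K$ values of equal probability, the two steps typically cost
$K^{-2/m}$ and $(\alpha K)^2$. These quantities agree at the level
$\alpha^{2/(m+1)}$.

We are not aware of earlier estimates of the gap for laws with atoms.
Related results for atomless laws are the purification theorem of
Dvoretzky, Wald, and Wolfowitz~\cite{DWW51}, the equality of values in
classical transport by Pratelli~\cite{Prat07}, and the density of
backward Monge martingale couplings on the line by Nutz, Wang, and
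Zhang~\cite{NWZ22}. In the language of Bayesian persuasion, $\Delta(Y)$
is the value of randomization for a sender with a quadratic payoff; see
Rayo and Segal~\cite{RS10} for the planar problem and Malamud and
Schrimpf~\cite{MS21} for conditions under which deterministic signals
are optimal.

Our upper bounds adapt two known techniques. The choice of cells in
Lemma~\ref{lem:cells} follows the facility location rule of Mettu and
Plaxton~\cite{MP03}. The rounding in Appendix~\ref{sec:rounding} uses
the iteration of Beck and Fiala~\cite{BF81}, in a randomized form close
to that of Bansal~\cite{Ban19}, and removes leading eigenvectors as in
Larsen~\cite{Lar19}. We prove the versions that we need.

\subsection*{Notations}

We use the Euclidean norm $|\cdot|$, and $B(r,t)$ is the closed ball
with center $r$ and radius $t$. We write $\|Y\|_p$ for the $L^p$-norm
of $|Y|$ and $p'$ for the conjugate exponent, $1/p+1/p'=1$. We choose
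orthonormal coordinates $y=(y^+,y^-)\in\R^m\times\R^k$ in which
\[
  S(y,y)=|y^+|^2-|y^-|^2 .
\]
The vector $e$ is a fixed unit vector in $\R^m$, and $e_1,\dots,e_k$ is
the standard basis of $\R^k$. We shall use the volume bound: a ball of
radius $\rho$ in $\R^m$ contains at least $(\rho/t)^m$ points at mutual
distances at least $t$.

\section{The gap for bounded laws}

A \emph{signal} is a random variable $Z$ on a possibly enlarged
probability space. We set
\[
  X_Z:=\E(Y|Z),\qquad \Phi(Y,Z):=\E S(X_Z,Y)=\E S(X_Z,X_Z).
\]
Each $X_Z$ is a plan, and each plan $X$ arises from the signal $Z=X$.
Therefore, $P(Y)$ is the supremum of $\Phi(Y,Z)$ over all signals, and
$M(Y)$ is the supremum over $Y$-measurable signals. Since conditional
expectation is an orthogonal projection,
\begin{gather}
  \label{eq:cost}
  \Phi(Y,Z)=\E|Y^+|^2-\bigl(\E|Y^+-X_Z^+|^2+\E|X_Z^-|^2\bigr),\\
  \label{eq:cont}
  |\Phi(Y,Z)-\Phi(Y',Z)|\le\|Y-Y'\|_2\,\|Y+Y'\|_2 .
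\end{gather}
We call the expression in parentheses in~\eqref{eq:cost} the
\emph{cost} of $Z$. Note also that $\Delta(Y)\le2\|Y\|_2^2$ and
$\Delta(tY)=t^2\Delta(Y)$.

\begin{Theorem}
  \label{th:bounded}
  Denote
  \[
    D(\alpha):=\min\bigl\{(k\alpha^2)^{\frac1{m+1}},\
    \alpha^{\frac2{m+2}}\bigr\}.
  \]
  There are absolute constants $c,C,N_0>0$ such that, for all
  $m,k\ge1$,
  \[
    cD(\alpha)\le\Delta_\infty(\alpha)\le CD(\alpha),
    \qquad\alpha\in(0,1].
  \]
  Moreover, for every integer $N\ge N_0$, there is a nonempty open set
  of $N$-tuples of distinct points of the unit ball whose uniform laws
  have a gap of at least $cD(1/N)$.
\end{Theorem}

We divide the proof into lemmas, starting with the construction behind
the lower bounds. Take $h>0$ and positive integers $K,n,l$ such that
$l\le k$ and $13l\le n$. Set
\[
  H:=\frac{2nh}{\sqrt l},\qquad
  w:=\frac H{2n}(e_1+\dots+e_l),\qquad\text{so that }|w|=h.
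\]
Choose \emph{centers} $z_1,\dots,z_K\in\R^m$ at mutual distances at
least $2h$. The $2K$ \emph{sites} $z_j$ and $z_j+he$ are then at mutual
distances at least $h$. A \emph{block} with parameters $(K,n,l,h)$ is
the list of $K(2n+l)$ points consisting of
\begin{itemize}
\item \emph{bulk points}: $n$ copies of $(z,w)$ for each site $z$;
\item \emph{counterweights}: the points $(z_j,-He_i)$, $j\le K$,
  $i\le l$.
\end{itemize}

\begin{Lemma}
  \label{lem:blocks}
  Let the list $y_1,\dots,y_N$ consist of one or more blocks, with
  parameters $(K_b,n_b,l_b,h_b)$, and any number of copies of the
  origin. Assume that
  \begin{equation}
    \label{eq:sep}
    |y_i^+-y_j^+|\ge\sqrt{n_b}\,h_b
    \quad\text{if entry $i$ is in block $b$ and entry $j$ is not.}
  \end{equation}
  If $Y'$ is uniform on distinct points $y_1',\dots,y_N'$ that are
  sufficiently close to $y_1,\dots,y_N$, then
  \[
    \Delta(Y')\ge\frac1{25N}\sum_bK_bn_bh_b^2 .
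  \]
\end{Lemma}

\begin{proof}
  Let $I$ be uniform on $\{1,\dots,N\}$ and $Y:=y_I$. We compare
  randomized signals with functions of $I$.

  Consider the signal that reports the site of a bulk point and
  reports $0$ for a copy of the origin. For a counterweight with center
  $z_j$ in block $b$, it reports $z_j$ or $z_j+h_be$ with equal
  probabilities. As $nw=\frac12H(e_1+\dots+e_l)$ in every block, the
  conditional mean of $Y^-$ is zero. The conditional variance of $Y^+$
  does not exceed the mean square distance to the report. Hence the
  cost of this signal is at most
  \begin{equation}
    \label{eq:plancost}
    \frac1{2N}\sum_bK_bl_bh_b^2 .
  \end{equation}

  A function of $I$ partitions $\{1,\dots,N\}$ into groups $A$. Its
  cost is $\frac1N\sum_Ac(A)$, where
  \[
    c(A):=\sum_{i\in A}|y_i^+-\bar z|^2
    +\frac1{|A|}\Bigl|\sum_{i\in A}y_i^-\Bigr|^2,
    \qquad\bar z:=\frac1{|A|}\sum_{i\in A}y_i^+ .
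  \]
  Let $a_b$ and $s_b$ be the numbers of bulk points and counterweights
  of block $b$ in $A$. We claim that
  \begin{equation}
    \label{eq:group}
    c(A)\ge\frac1{24}\sum_b(a_b-s_b)h_b^2 .
  \end{equation}
  At most one site of block $b$ lies at a distance less than $h_b/2$
  from $\bar z$. Consequently,
  \begin{equation}
    \label{eq:large}
    a_b\ge\tfrac32n_b\quad\Longrightarrow\quad
    c(A)\ge\tfrac14(a_b-n_b)h_b^2\ge\tfrac1{12}a_bh_b^2 .
  \end{equation}

  Suppose first that $A$ lies in one block, and omit the index $b$. By
  \eqref{eq:large}, we may assume that $a<3n/2$. Each of the first $l$
  coordinates of $H^{-1}\sum_{i\in A}y_i^-$ differs from $a/(2n)$ by an
  integer. Since $0\le a/(2n)<3/4$, its absolute value is at least
  $a/(6n)$. Thus
  \[
    c(A)\ge\frac{lH^2a^2}{36n^2(a+s)}=\frac{h^2a^2}{9(a+s)}
    \ge\frac{h^2}9\max\{a-s,0\},
  \]
  which gives~\eqref{eq:group}.

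  Suppose now that no block contains $A$. Call block $b$ \emph{near} if
  one of its sites is at a distance less than $\frac12\sqrt{n_b}h_b$
  from $\bar z$. By~\eqref{eq:sep}, at most one block is near. The bulk
  points of the other blocks give
  \[
    c(A)\ge\frac14\sum_{b\text{ not near}}a_bh_b^2 .
  \]
  If block $b$ is near, then $c(A)\ge a_bh_b^2/12$. Indeed, this
  is~\eqref{eq:large} if $a_b\ge3n_b/2$. Otherwise, we use an entry of
  $A$ outside block $b$. By~\eqref{eq:sep}, it contributes at least
  $n_bh_b^2/4\ge a_bh_b^2/6$. Averaging the two bounds on $c(A)$, we
  again obtain~\eqref{eq:group}.

  Sum~\eqref{eq:group} over the groups and
  subtract~\eqref{eq:plancost}. Every function of $I$ costs more than
  the randomized signal by at least
  \[
    \frac1{24N}\sum_bK_b(2n_b-13l_b)h_b^2
    \ge\frac1{24N}\sum_bK_bn_bh_b^2 .
  \]
  By~\eqref{eq:cont}, passing to $Y':=y_I'$ changes the values of all
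  signals by a uniformly small amount. The result follows, because
  functions of $Y'$ are functions of $I$.
\end{proof}

For the upper bounds, we work in a \emph{finite model}. This means
that $Y=y_I$, where $I$ takes finitely many values with probabilities
$a_i\in(0,\alpha]$. The points $y_i$ need not be distinct.

\begin{Lemma}
  \label{lem:finite}
  Let $p\in[2,\infty]$, $\alpha\in(0,1]$, and $D\ge0$. Suppose that, in
  every finite model with $\|Y\|_p\le1$ and for every finite-valued
  signal $Z$, some function $Z'$ of $I$ satisfies
  $\Phi(Y,Z')\ge\Phi(Y,Z)-D$. Then $\Delta_p(\alpha)\le D$.
\end{Lemma}

\begin{proof}
  Let $\|Y\|_p\le1$ and let the atoms of the law of $Y$ have mass at
  most $\alpha$. There is a finite Borel partition of $\R^d$ into sets
  of mass at most $\alpha$. To see this, take the atoms heavier than
  $\alpha/2$ as separate sets. After their removal, every point has a
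  neighborhood of mass less than $\alpha$, and we conclude by tightness
  and compactness.

  Refine this partition to a sequence of finite partitions generating
  the Borel sets. Let $I_n$ be the label of $Y$ in the $n$th partition
  and $Y_n:=\E(Y|I_n)$. This is a finite model, $\|Y_n\|_p\le1$, and
  $Y_n\to Y$ in $L^2$. If $Z'$ is a function of $I_n$, then
  $\Phi(Y_n,Z')=\Phi(Y,Z')\le M(Y)$. The hypothesis
  and~\eqref{eq:cont} yield $\Phi(Y,Z)\le M(Y)+D$ for every
  finite-valued $Z$. By martingale convergence, the supremum of
  $\Phi(Y,Z)$ over such signals is $P(Y)$.
\end{proof}

The next lemma bounds the loss from making a finite signal
deterministic.

\begin{Lemma}
  \label{lem:round}
  In a finite model, let $J$ be a finite-valued signal with
  $q_j:=\PP(J=j)>0$ and $x_j:=\E(Y|J=j)$. Let $p\in[2,\infty]$ and
  $\sigma_j:=\|(Y^--x_j^-)\ind{J=j}\|_p$. There is a function $J'$ of
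  $I$ such that
  \[
    \Phi(Y,J)-\Phi(Y,J')\le196\,k^{1-2/p}\alpha^{2/p'}
    \sum_j\frac{\sigma_j^2}{q_j}.
  \]
\end{Lemma}

\begin{proof}
  Set $\pi_{ij}:=\PP(J=j|I=i)$ and $b_{ij}:=a_i(y_i^--x_j^-)$, so that
  $\sum_i\pi_{ij}b_{ij}=0$. Let $\xi$ be the random $0$--$1$ matrix
  from Theorem~\ref{th:rounding}, and write $\mathbf E$ for the
  expectation over $\xi$. A realization of $\xi$ defines a function
  $J'$ of $I$ by the rule $\xi_{IJ'}=1$. Put $q_j':=\sum_ia_i\xi_{ij}$.
  If $q_j'>0$, put $x_j':=\E(Y|J'=j)$ and
  \[
    L_j:=q_j'|x_j'^--x_j^-|^2
    =\frac1{q_j'}\Bigl|\sum_i\xi_{ij}b_{ij}\Bigr|^2;
  \]
  otherwise, put $L_j:=0$. Expanding $S(x_j',x_j')$ around $x_j$, we
  obtain
  \[
    \Phi(Y,J')\ge\sum_{i,j}a_i\xi_{ij}
    \bigl(2S(x_j,y_i)-S(x_j,x_j)\bigr)-\sum_jL_j .
  \]
  As $\mathbf E\xi=\pi$, the first sum has mean $\Phi(Y,J)$. It remains
  to estimate $\mathbf EL_j$.

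  If $q_j\ge14\alpha$, then $q_j'\ge q_j/2$ by
  Theorem~\ref{th:rounding}(a). For finite $p$, part (b) of that
  theorem and the inequalities of H\"older and Jensen give
  \[
    \mathbf EL_j\le\frac8{q_j}(4k)^{1-2/p}
    \Bigl(\sum_i\pi_{ij}|b_{ij}|^p\Bigr)^{2/p}
    \le32\,k^{1-2/p}\alpha^{2/p'}\frac{\sigma_j^2}{q_j},
  \]
  where we used $a_i^p\le\alpha^{p-1}a_i$. For $p=\infty$, the same
  final bound holds because $\xi_{ij}|b_{ij}|\le\alpha\sigma_j$.

  If $q_j<14\alpha$, we use
  $L_j\le\sum_ia_i\xi_{ij}|y_i^--x_j^-|^2$ to get
  \[
    \mathbf EL_j\le\E\bigl(|Y^--x_j^-|^2\ind{J=j}\bigr)
    \le q_j^{1-2/p}\sigma_j^2
    \le(14\alpha)^{2/p'}\frac{\sigma_j^2}{q_j}.
  \]
  Some realization of $\xi$ is at least as good as the average.
\end{proof}

Lemma~\ref{lem:round} penalizes values of small probability. We
therefore first merge the values of a signal into cells whose size
adapts to the local mass.

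\begin{Lemma}
  \label{lem:cells}
  Let $Z$ be a finite-valued signal and $\mu$ be the law of $X_Z^+$.
  For $\beta\in(0,2]$ and $\eta>0$, define
  \[
    \delta(r):=\min\{t>0\mid t^\beta\mu(B(r,t))\ge\eta\},\quad r\in\R^m,
    \qquad\Lambda:=\int\delta^2d\mu .
  \]
  \begin{enumerate}
  \item There is a function $J$ of $Z$, whose values have probabilities
    $q_j>0$, such that
    \[
      \Phi(Y,Z)-\Phi(Y,J)\le16\Lambda,\qquad
      \sum_jq_j^{1-2/\beta}\le4\eta^{-2/\beta}\Lambda .
    \]
  \item If $\delta\le3\rho$ on $B(0,\rho)$, then
    $\int_{B(0,\rho)}\delta^{m+\beta}d\mu\le16(8\rho)^m\eta$.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  The minimum exists by right-continuity in $t$. The function $\delta$
  is $1$-Lipschitz, because $B(r,t)\subset B(r',t+|r-r'|)$.

  (a): Examine the support points $r$ of $\mu$ in the order of
  nondecreasing $\delta(r)$. Select $r$ if all previously selected
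  points are farther than $4\delta(r)$ from it. Denote the selected
  points by $r_j$ and set $\delta_j:=\delta(r_j)$. Then
  $|r_i-r_j|>4\max\{\delta_i,\delta_j\}$ for $i\ne j$. Moreover, every
  support point $r$ is within $4\delta(r)$ of some $r_i$ with
  $\delta_i\le\delta(r)$.

  Let $J$ be the index of a selected point nearest to $X_Z^+$, with
  ties broken by a fixed rule. As $X_J=\E(X_Z|J)$,
  \[
    \Phi(Y,Z)-\Phi(Y,J)=\E S(X_Z-X_J,X_Z-X_J)
    \le\E|X_Z^+-r_J|^2\le16\Lambda .
  \]
  The balls $B_j:=B(r_j,\delta_j)$ are disjoint, and $r_j$ is the only
  nearest selected point for each point of $B_j$. Hence
  $q_j\ge\mu(B_j)\ge\eta\delta_j^{-\beta}$. A support point $r\in B_j$
  satisfies $\delta(r)\ge\delta_j/2$. Otherwise, some $r_i$ with
  $\delta_i<\delta_j/2$ would be within $2\delta_j$ of $r$, and so
  within $3\delta_j$ of $r_j$. Since $1-2/\beta\le0$,
  \[
    \sum_jq_j^{1-2/\beta}\le\sum_j\mu(B_j)^{1-2/\beta}
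    \le\eta^{-2/\beta}\sum_j\mu(B_j)\delta_j^2
    \le4\eta^{-2/\beta}\Lambda .
  \]

  (b): If $|r|\le\rho$ and $|z-r|\le\delta(r)/4$, then $|z|\le2\rho$,
  $\delta(r)\le\frac43\delta(z)$, and $|z-r|\le\delta(z)/3$. Let
  $\omega$ be the volume of the unit ball in $\R^m$. Fubini's theorem
  and the minimality of $\delta(z)$ yield
  \begin{align*}
    \frac\omega{4^m}\int_{B(0,\rho)}\delta^{m+\beta}d\mu
    &=\int_{B(0,\rho)}\int\delta(r)^\beta
      \ind{|z-r|\le\delta(r)/4}\,dz\,\mu(dr)\\
    &\le\int_{B(0,2\rho)}4^\beta\Bigl(\frac{\delta(z)}3\Bigr)^\beta
      \mu\Bigl(B\Bigl(z,\frac{\delta(z)}3\Bigr)\Bigr)dz
      \le16\eta\,\omega(2\rho)^m .\qedhere
  \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
  \emph{Lower bound.} Let $N\ge N_0:=78^3$ and $D:=D(1/N)\le1$. By the
  definition of $D$,
  \[
    n_0:=ND^{m/2}=\min\{\sqrt{k/D},\,1/D\},\qquad 1\le n_0\le N^{2/3}.
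  \]
  We use one block with
  \[
    l:=\lfloor\min\{k,1/D\}\rfloor,\quad n:=13\lceil n_0\rceil,\quad
    K:=\Bigl\lfloor\frac N{3n}\Bigr\rfloor,\quad h:=\frac{\sqrt D}{200}.
  \]
  Then $n_0^2D/2\le l\le n_0$, $13l\le n\le26n_0$, and $3n\le N$. It
  follows that
  \[
    \frac N{6n}\le K\le D^{-m/2},\qquad
    H\le\frac{52\sqrt2}{200}<\frac12,\qquad
    \sqrt n\,h\le\frac{\sqrt{26}}{200}.
  \]
  By the volume bound, the centers fit into $B(e/2,1/100)$. All points
  of the block then satisfy $0.48\le|y^+|\le0.52$ and $|y|<1$. The
  block has at most $3Kn\le N$ points. Complete it to a list of $N$
  points by copies of the origin. Condition~\eqref{eq:sep} holds, and
  Lemma~\ref{lem:blocks} gives a gap of at least $h^2/150=cD$ for all
  nearby $N$-tuples of distinct points, with an absolute $c>0$.

  Given $\alpha\in(0,1]$, take $N:=\max\{N_0,\lceil1/\alpha\rceil\}$.
  Then $\alpha/N_0\le1/N\le\alpha$ and $D(1/N)\ge D(\alpha)/N_0$. This
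  proves the lower bound for $\Delta_\infty(\alpha)$.

  \emph{Upper bound.} By Lemma~\ref{lem:finite}, it is enough to
  consider a finite model with $|Y|\le1$ and a finite-valued signal
  $Z$. We apply Lemma~\ref{lem:cells} with $\beta\in\{1,2\}$ and
  $\eta\le1$. As $\mu$ is carried by $B(0,1)$, we have $\delta\le2$ on
  this ball. Part (b) of the lemma and Jensen's inequality give
  \[
    \Lambda\le(16\cdot8^m\eta)^{\frac2{m+\beta}}
    \le128\,\eta^{\frac2{m+\beta}} .
  \]
  Let $J$ be the signal from part (a).

  For $\beta=2$ and $\eta=\alpha$, the signal $J$ has at most
  $4\Lambda/\alpha$ values. In Lemma~\ref{lem:round} with $p=2$, we
  have $\sigma_j^2\le q_j$. The total loss in passing from $Z$ to $J'$
  is at most $(16+784)\Lambda\le C\alpha^{2/(m+2)}$.

  If $k\alpha^2>1$, then $D(\alpha)=\alpha^{2/(m+2)}$ and we are done.
  Otherwise, take $\beta=1$ and $\eta=\sqrt k\,\alpha$, so that
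  $\sum_j1/q_j\le4\Lambda/(k\alpha^2)$. In Lemma~\ref{lem:round} with
  $p=\infty$, we have $\sigma_j\le2$. The total loss is at most
  $(16+3136)\Lambda\le C(k\alpha^2)^{1/(m+1)}$.
\end{proof}

\section{The gap under a moment condition}

Without a uniform bound on $Y$, two new effects arise. The
counterweights can be moved farther out, and a few atoms in the tail
can create a large gap on their own. The two effects have the same
order at the critical moment
\[
  p_m:=\frac{3m+\sqrt{m^2+8m}}{2(m-1)},\quad m\ge2,\qquad p_1:=\infty .
\]
For instance, $p_2=3+\sqrt5$, and $p_m\to2$ as $m\to\infty$.

\begin{Theorem}
  \label{th:moments}
  Let $2\le p<\infty$ and
  \[
    D_p(\alpha):=
    \begin{cases}
      \alpha^{1-2/p},&p<p_m,\\
      \bigl(\alpha(1+\log\frac1\alpha)\bigr)^{1-2/p},&p=p_m,\\
      \alpha^{2/(m+p')},&p>p_m .
    \end{cases}
  \]
  There are constants $c,C>0$, depending only on $d$ and $p$, such that
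  \[
    cD_p(\alpha)\le\Delta_p(\alpha)\le CD_p(\alpha),
    \qquad\alpha\in(0,1].
  \]
  The lower bound holds already for uniform laws on finite sets.
\end{Theorem}

In particular, $\Delta_2(\alpha)$ does not tend to zero with $\alpha$.
Under a bound on the second moment alone, which is the setting
of~\cite{KS23}, small atoms do not guarantee a small gap.

\begin{proof}
  The signs $\lesssim$ and $\gtrsim$ hide constants depending on $d$
  and $p$. Set $\theta:=2/(m+p')$. Clearing denominators shows that
  $1-2/p-\theta$ has the sign of $(m-1)p^2-3mp+2m$. On $[2,\infty)$,
  this expression is negative for $p<p_m$, zero for $p=p_m$, and
  positive for $p>p_m$.

  \emph{Lower bound.} Given $\rho>0$ and $T\ge T_0:=13^{(m+p')/p'}$,
  take a block with
  \[
    l:=1,\quad n:=\lfloor T^{p'/(m+p')}\rfloor,\quad
    K:=\lfloor n^{m/p'}\rfloor,\quad h:=\rho n^{-1/p'} .
  \]
  By the volume bound, its centers fit into $B(10\rho e,2\rho)$. Its
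  points then satisfy $7\rho\le|y^+|\le13\rho$. We also have
  $\sqrt nh\le\rho$, $H=2\rho n^{1/p}$, and $T\lesssim Kn\le T$. Hence
  the block has at most $3T$ points, and
  \[
    \sum_{y\text{ in the block}}|y|^p
    \le2Kn(14\rho)^p+Kn(15\rho)^p\lesssim T\rho^p,\qquad
    Knh^2\gtrsim\rho^2T^{1-\theta}.
  \]
  Take such blocks for pairs $(T_b,\rho_b)$ with
  $\rho_{b+1}\ge4\rho_b$ and $3\sum_bT_b\le N$. Complete the list by
  copies of the origin. Condition~\eqref{eq:sep} holds, and
  Lemma~\ref{lem:blocks} gives a random vector $Y$, uniform on $N$
  distinct points, such that
  \[
    \|Y\|_p^p\lesssim\frac1N\sum_bT_b\rho_b^p,\qquad
    \Delta(Y)\gtrsim\frac1N\sum_b\rho_b^2T_b^{1-\theta}.
  \]
  For large $N$, we make the following choices.
  \begin{itemize}
  \item If $p<p_m$, take one block with $T=T_0$ and $\rho=N^{1/p}$.
    Then $\Delta(Y)\gtrsim N^{2/p-1}$.
  \item If $p>p_m$, take one block with $T=N/3$ and $\rho=1$. Then
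    $\Delta(Y)\gtrsim N^{-\theta}$.
  \item If $p=p_m$, take $T_b=4^{-bp}N/3$ and $\rho_b=4^bL^{-1/p}$,
    $b=1,\dots,L$, where $L\gtrsim\log N$ is the largest index with
    $T_L\ge T_0$. Since $p(1-\theta)=2$, all blocks contribute equally,
    and $\Delta(Y)\gtrsim L^{1-2/p}N^{-\theta}=(L/N)^{1-2/p}$.
  \end{itemize}
  In each case, $\|Y\|_p\lesssim1$. We rescale $Y$ and choose
  $N\ge1/\alpha$ comparable to $1/\alpha$.

  \emph{Upper bound.} As $\Delta_p\le2$, we may assume that $p>2$ and
  that $\alpha$ is small. Set
  \[
    D:=D_p(\alpha)\ge\alpha^{1-2/p},\qquad
    \beta:=2-p'=\frac{p-2}{p-1},\qquad
    \eta:=\alpha D^{-1/(p-1)} .
  \]
  As $D\ge\alpha$, we have $\eta\le\alpha^\beta\le1/2$ for small
  $\alpha$. Consider a finite model with $\|Y\|_p\le1$ and a
  finite-valued signal $Z$. Apply Lemma~\ref{lem:cells} and then
  Lemma~\ref{lem:round}. Here $\sum_j\sigma_j^p\le2^p$ and
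  $1-2/\beta=-p/(p-2)$, so H\"older's inequality gives
  \[
    \sum_j\frac{\sigma_j^2}{q_j}
    \le4\Bigl(\sum_jq_j^{1-2/\beta}\Bigr)^{1-2/p}
    \lesssim\eta^{-2/p'}\Lambda^{1-2/p}.
  \]
  Since $(\alpha/\eta)^{2/p'}=D^{2/p}$, the total loss is
  \[
    \Phi(Y,Z)-\Phi(Y,J')\lesssim\Lambda+D^{2/p}\Lambda^{1-2/p}.
  \]
  By Lemma~\ref{lem:finite}, it remains to prove that
  $\Lambda\lesssim D$.

  We have $\int|r|^pd\mu\le1$. Thus $\mu(B(0,2))\ge1/2$ and
  $\delta(r)\le|r|+2$. In particular, Lemma~\ref{lem:cells}(b) applies
  for every $\rho\ge1$. With $\rho_*:=\alpha^{-1/p}$,
  \[
    \int_{|r|>\rho_*}\delta^2d\mu\le9\int_{|r|>\rho_*}|r|^2d\mu
    \le9\alpha^{1-2/p}\le9D .
  \]
  We now estimate the integral over $B(0,\rho_*)$.

  If $m=1$, then $D=\alpha^{1-2/p}$ and
  \[
    \int_{B(0,\rho_*)}\delta^2d\mu
    \le(3\rho_*)^{1-\beta}\int_{B(0,\rho_*)}\delta^{1+\beta}d\mu
    \lesssim\eta\rho_*^{p'}=D .
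  \]

  If $m\ge2$, then $\tau:=2/(m+\beta)<1$. Let $A_0:=B(0,1)$ and
  $A_s:=B(0,2^s)\setminus B(0,2^{s-1})$ for $s\ge1$. The numbers
  $t_s:=2^{sp}\mu(A_s)$ satisfy $\sum_st_s\le1+2^p$. By H\"older's
  inequality and Lemma~\ref{lem:cells}(b),
  \[
    \int_{A_s}\delta^2d\mu\lesssim(\eta2^{sm})^\tau\mu(A_s)^{1-\tau}
    =(\eta2^{s\kappa})^\tau t_s^{1-\tau},\qquad
    \kappa:=m-\frac{p(m-p')}2 .
  \]
  Summing with another application of H\"older's inequality, we get
  \[
    \int_{B(0,\rho_*)}\delta^2d\mu\lesssim(\eta W)^\tau,\qquad
    W:=\sum_{s=0}^{\lceil\log_2\rho_*\rceil}2^{s\kappa}.
  \]
  Direct computations give the identities
  \[
    \theta\Bigl(1-\frac\kappa p\Bigr)=1-\frac2p,\qquad
    \frac1\theta=\frac1\tau+\frac1{p-1}.
  \]
  By the first one, $\kappa$ is positive, zero, or negative according
  as $p<p_m$, $p=p_m$, or $p>p_m$. Up to a constant, $W$ is then
  bounded by $\alpha^{-\kappa/p}$, by $1+\log(1/\alpha)$, or by $1$,
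  respectively. In all three cases, $\alpha W\lesssim D^{1/\theta}$.
  The second identity now yields $\eta W\lesssim D^{1/\tau}$, and hence
  $\Lambda\lesssim D$.
\end{proof}

\section{Approximate equilibrium with insider}

We turn to the market of~\cite[Section~6]{KS23}. There are $m$ stocks
with terminal values $V$, and the noise traders submit an order $U$.
Both are square-integrable random vectors in $\R^m$, with an arbitrary
joint law. The insider observes $Y:=(U,V)$ and adds her own order to
$U$. The market maker sees the total order $R$ and sets the prices
$f(R)$. In this section,
\[
  S((r,s),(u,v)):=\ip{r}{v}+\ip{s}{u},\qquad r,s,u,v\in\R^m .
\]
This matrix has eigenvalues $\pm1$, and $k=m$.

\begin{Definition}
  A pair $(R,f)$ is \emph{efficient} if $R$ is a square-integrable
  $Y$-measurable random vector in $\R^m$, $f\colon\R^m\to\R^m$ is a
  Borel function, and $f(R)=\E(V|R)$. The \emph{regret} of such a pair
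  is
  \[
    \reg(R,f):=\E\bigl(\Pi_f(Y)-\ip{R-U}{V-f(R)}\bigr)\in[0,\infty],
  \]
  where $\Pi_f(u,v):=\sup_{r\in\R^m}\ip{r-u}{v-f(r)}$ is the largest
  profit available to the insider.
\end{Definition}

The function $\Pi_f$ is nonnegative and lower semicontinuous. The
equilibria of~\cite{KS23} are exactly the efficient pairs with zero
regret. It is shown there that an equilibrium can exist only if
$\Delta(Y)=0$. The following identity quantifies this implication and
provides an approximate converse.

\begin{Theorem}
  \label{th:regret}
  For all square-integrable $U$ and $V$,
  \[
    \inf\{\reg(R,f)\mid(R,f)\text{ is efficient}\}=\tfrac12\Delta(Y).
  \]
  The infimum is unchanged if $f$ is required to be a monotone
  bi-Lipschitz bijection of $\R^m$.
\end{Theorem}

The proof uses the duality theorem of Kramkov and
S\^{\i}rbu~\cite[Theorem~2.5]{KS24} in the following form. Let $A$ be an
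invertible symmetric matrix. A set $G$ is $A$-monotone if
$A(x-y,x-y)\ge0$ for all $x,y\in G$. For every square-integrable $Y$,
there is a maximal $A$-monotone set $G$ such that
\begin{equation}
  \label{eq:dual}
  \E\sup_{x\in G}\bigl(-A(x-Y,x-Y)\bigr)
  =\max_{X\text{ a plan}}\E\bigl(-A(X-Y,X-Y)\bigr).
\end{equation}
By Kirszbraun's theorem, the maximal monotone sets of the form
$|y^+|^2-|y^-|^2$ are the graphs of the $1$-Lipschitz functions defined
on all of $\R^m$; see~\cite[Example~2.4]{KS24}.

\begin{proof}
  Let $(R,f)$ be efficient. Since $V-f(R)$ is orthogonal to all
  square-integrable functions of $R$, the expected profit satisfies
  \begin{equation}
    \label{eq:profit}
    2\,\E\ip{R-U}{V-f(R)}=-\E S(Y-X_R,Y-X_R)=\Phi(Y,R)-\E S(Y,Y).
  \end{equation}
  Let $X=(X_1,X_2)$ be any plan. Taking $r=X_1$, we get
  \[
    \Pi_f(Y)\ge\ip{X_1-U}{V-X_2}+\ip{X_1-U}{X_2-f(X_1)} .
  \]
  The last term integrates to zero over each event
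  $\{|X_2-f(X_1)|\le n\}$. Letting $n\to\infty$ and maximizing over
  $X$, we obtain
  \[
    2\,\E\Pi_f(Y)\ge P(Y)-\E S(Y,Y).
  \]
  As $\Phi(Y,R)\le M(Y)$, this and~\eqref{eq:profit} give
  $2\reg(R,f)\ge\Delta(Y)$.

  For the reverse inequality, fix $\epsilon\in(0,1)$ and
  apply~\eqref{eq:dual} to $A(x,y):=S(x,y)-\epsilon\ip{x}{y}$. In the
  coordinates $y^\pm=(u\pm v)/\sqrt2$,
  \[
    A(y,y)=(1-\epsilon)|y^+|^2-(1+\epsilon)|y^-|^2 .
  \]
  Hence $G$ is the graph $y^-=g(y^+)$ of a strict contraction $g$ of
  $\R^m$. Both maps $z\mapsto z\pm g(z)$ are bi-Lipschitz bijections of
  $\R^m$. In the coordinates $(u,v)$, the set $G$ is therefore the
  graph of a bi-Lipschitz bijection $f$. As $S(x,x)\ge A(x,x)$, the
  function $f$ is monotone and
  \[
    2\Pi_f(y)=\sup_{x\in G}\bigl(-S(x-y,x-y)\bigr)
    \le\sup_{x\in G}\bigl(-A(x-y,x-y)\bigr).
  \]
  Every plan satisfies $\E|X-Y|^2\le\E|Y|^2$, so~\eqref{eq:dual} yields
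  \begin{equation}
    \label{eq:best}
    2\,\E\Pi_f(Y)\le P(Y)-\E S(Y,Y)+\epsilon\,\E|Y|^2 .
  \end{equation}

  Now let $X=(X_1,X_2)$ be any map, and set $R:=f^{-1}(X_2)$. Then $R$
  is square-integrable and generates the same $\sigma$-algebra as
  $X_2$. Thus $f(R)=X_2=\E(V|R)$ and $(R,f)$ is efficient. Moreover,
  \[
    \Phi(Y,R)=2\,\E\ip{U}{X_2}=2\,\E\ip{X_1}{X_2}=\E S(X,Y).
  \]
  By~\eqref{eq:profit} and~\eqref{eq:best},
  \[
    2\reg(R,f)\le P(Y)-\E S(X,Y)+\epsilon\,\E|Y|^2 .
  \]
  We optimize over $X$ and let $\epsilon\to0$.
\end{proof}

\begin{Corollary}
  \label{cor:regret}
  There are absolute constants $c,C,N_0>0$ such that the following
  holds for any number $m$ of stocks.
  \begin{enumerate}
  \item If $|Y|\le1$ and the atoms of its law have mass at most
    $\alpha\in(0,1]$, then some efficient pair with a monotone pricing
    rule has regret at most $C\alpha^{2/(m+1)}$.
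  \item For every integer $N\ge N_0$, there is $Y$, uniform on $N$
    points of the unit ball, for which every efficient pair has regret
    at least $cN^{-2/(m+1)}$.
  \item If $Y$ is square-integrable and its law is atomless, then there
    are efficient pairs with monotone pricing rules and arbitrarily
    small regret.
  \end{enumerate}
\end{Corollary}

\begin{proof}
  For $k=m$, we have
  $\alpha^{2/(m+1)}\le D(\alpha)\le2\alpha^{2/(m+1)}$. Items (a) and
  (b) follow from Theorems~\ref{th:bounded} and~\ref{th:regret}. In
  item (c), $\Delta(Y)=0$ by~\cite[Section~2]{KS23}, and we again apply
  Theorem~\ref{th:regret}.
\end{proof}

By item (b), a market with $m$ stocks and $N$ equally likely states,
where $N_0\le N\le2^{m+1}$, can have regret at least $c/4$ for every
efficient pair. Item (c) needs none of the conditions on hypersurfaces
and supports under which exact equilibria are constructed
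in~\cite{KS23}.

\appendix

\section{Rounding of stochastic matrices}
\label{sec:rounding}

The theorem below rounds a stochastic matrix without bias. In each
column, the mean square error is controlled by fewer than $4k$ entries,
regardless of the size of the matrix.

\begin{Theorem}
  \label{th:rounding}
  Let $(\pi_{ij})$ be a finite matrix with nonnegative entries and row
  sums $1$. Let $a_i\in(0,\alpha]$ and $b_{ij}\in\R^k$. There is a
  random matrix $\xi$ with entries in $\{0,1\}$ and row sums $1$ such
  that $\mathbf E\xi=\pi$ and, for every $j$,
  \begin{enumerate}
  \item $\bigl|\sum_ia_i(\xi_{ij}-\pi_{ij})\bigr|\le7\alpha$;
  \item
    $\mathbf E\bigl|\sum_i(\xi_{ij}-\pi_{ij})b_{ij}\bigr|^2
    \le4\,\mathbf E\max_{|F|<4k}\sum_{i\in F}\xi_{ij}|b_{ij}|^2$,
    where $F$ ranges over sets of rows.
  \end{enumerate}
\end{Theorem}

\begin{proof}
  We construct a martingale $(\pi^t)$ of stochastic matrices with
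  $\pi^0=\pi$. Call an entry of $\pi^t$ \emph{open} if it lies in
  $(0,1)$. Let $F_j$ be the set of rows with an open entry in column
  $j$, and put $n_j:=|F_j|$ and $n:=\sum_jn_j$. If $n=0$, the process
  stays constant, and we call its final value $\xi$.

  Suppose that $n>0$. Let $B_j$ be the matrix with columns
  $b_{ij}/|b_{ij}|$, $i\in F_j$, where $0/0:=0$. We seek a matrix
  $\zeta\ne0$, supported on the open entries, that satisfies three
  families of linear conditions:
  \begin{enumerate}[label={\rm(\roman*)}]
  \item $\sum_j\zeta_{ij}=0$ for every row $i$;
  \item $\sum_ia_i\zeta_{ij}=0$ for every column $j$ with $n_j\ge8$;
  \item for every $j$, the vector $(|b_{ij}|\zeta_{ij})_{i\in F_j}$ is
    orthogonal to the $\lfloor n_j/4\rfloor$ leading vectors of an
    orthonormal eigenbasis of $B_j^TB_j$.
  \end{enumerate}
  A row with an open entry has at least two of them. The number of
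  nontrivial conditions is therefore at most $n/2+n/8+n/4<n$, and such
  a $\zeta$ exists.

  The matrix $B_j^TB_j$ has trace at most $n_j$ and rank at most $k$.
  Its eigenvalues after the leading $\lfloor n_j/4\rfloor$ are thus at
  most $4$, and they vanish if $n_j\ge4k$. By (iii),
  \begin{equation}
    \label{eq:step}
    \Bigl|\sum_i\zeta_{ij}b_{ij}\Bigr|^2
    \le4\cdot\ind{n_j<4k}\sum_i\zeta_{ij}^2|b_{ij}|^2 .
  \end{equation}
  Let $s_+,s_->0$ be the largest numbers for which $\pi^t+s_+\zeta$ and
  $\pi^t-s_-\zeta$ have entries in $[0,1]$. Choose $\pi^{t+1}$ between
  these two matrices, with probabilities that make its conditional mean
  equal to $\pi^t$. Each step reduces the number of open entries, and
  the other entries never change. The process reaches $\xi$ in a
  bounded number of steps, and $\mathbf E\xi=\pi$.

  Fix $j$. By (ii), the sum $\sum_ia_i\pi_{ij}^t$ is constant until the
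  first time that $n_j\le7$. Afterwards, at most seven entries of the
  column move. This proves (a).

  Let $\tau$ be the first time that $n_j<4k$, and let $F$ be the set
  $F_j$ at that time. The orthogonality of martingale increments,
  \eqref{eq:step}, and optional stopping give
  \begin{align*}
    \mathbf E\Bigl|\sum_i(\xi_{ij}-\pi_{ij})b_{ij}\Bigr|^2
    &\le4\,\mathbf E\sum_{i\in F}|b_{ij}|^2
      \sum_{t\ge\tau}(\pi_{ij}^{t+1}-\pi_{ij}^t)^2\\
    &=4\,\mathbf E\sum_{i\in F}|b_{ij}|^2
      \bigl(\xi_{ij}^2-(\pi_{ij}^\tau)^2\bigr)
      \le4\,\mathbf E\sum_{i\in F}\xi_{ij}|b_{ij}|^2 .
  \end{align*}
  As $|F|<4k$, we obtain (b).
\end{proof}

\end{document}
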